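# A Short Proof of a Convergence Theorem for Iterative Partial Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of a theorem of Jensen, Johansen and Lauritzen. A continuous function on a Hausdorff space is maximized cyclically over sections. The iterates converge to its unique maximizer, provided that the initial upper level set is compact, the partial maximizers are unique and continuous, and no other point is fixed by all of them.

The proof uses one open cover and the fact that a monotone sequence crosses a given level at most once. It requires no subsequences, limit values or estimates of the increments.

*Key words*: Coordinate ascent, exponential families, iterative partial maximization, open cover.

## 1. INTRODUCTION

A likelihood function which is hard to maximize in all its parameters at once may be easy to maximize in a few of them at a time. Repeating such steps in a cycle is called *iterative partial maximization*. Jensen, Johansen & Lauritzen (1988) gave general conditions under which it converges; see also their paper of 1991 and Lauritzen (1996, Appendix A.4). Our subject is their main result, Theorem 3 of the 1988 paper. We do not treat their separate result on Newton-Raphson iteration.

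The proofs known to us all start from the observation that a full cycle strictly increases the function, except at the maximizer. They then continue in one of two ways.

The first uses *accumulation points*. One extracts a convergent subsequence, uses the monotonicity of the function values to pass to the limit, identifies the limit point, and returns to the whole sequence. This is the method of the original proof, of Zangwill (1969) and of Drton & Eichler (2006, Appendix). It also underlies the invariance principle of LaSalle, see Mei & Bullo (2017). In a general compact Hausdorff space the subsequence must be replaced by a subnet.

The second, and shorter, uses a *minimal gain*. Outside a neighbourhood of the maximizer the gain from one cycle has a positive minimum. The function also has a finite maximum, and summing the gains bounds the number of iterates outside the neighbourhood. This argument is familiar from Lyapunov stability theory, and a local form of it appears in Polak (1969).

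Here we keep the initial observation and replace everything after it by one application of the definition of compactness. For each level $r$, the points which one cycle carries from below $r$ to above $r$ form an open set, and the algorithm can visit this set only once. Compared with the minimal gain argument, this removes both appeals to the extreme value theorem, as well as the summation. Values of the function are only ever compared with each other.

The idea of covering a compact set by open sets to which an orbit cannot return is due to Birkhoff (1927), in his treatment of wandering motions. It is also well known in topological dynamics that a point where a Lyapunov function changes strictly is wandering, see Akin (1993). Our contribution is the explicit cover (3.2) and the resulting proof, which relies on none of this theory. We begin with the standard application.

## 2. EXPONENTIAL FAMILIES

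Let $\mu$ be a measure on $R^k$ which is not supported by an affine hyperplane, and put

$$\varphi(\vartheta)=\int \exp(\vartheta\cdot y)\,\mu(dy),\qquad D=\{\vartheta \mid \varphi(\vartheta)<\infty\}.$$

Suppose that $D$ is non-empty and open, so that the exponential family generated by $\mu$ is regular. An observation $x$ has log-likelihood function

$$\ell(\vartheta)=\vartheta\cdot x-\log\varphi(\vartheta),\qquad \vartheta\in D.$$

The following facts, from Barndorff-Nielsen (1978), are used only for this application. The set $D$ is convex, and $\ell$ is smooth with negative definite Hessian. If $x$ is interior to the convex support of $\mu$, then every set $\{\vartheta\in D\mid \ell(\vartheta)\ge c\}$ is compact. In that case $\ell$ has exactly one stationary point, the maximum likelihood estimate $\hat\vartheta$.

**THEOREM 1** (Jensen, Johansen & Lauritzen). *In a regular exponential family, let $x$ be interior to the convex support of $\mu$. Then cyclic exact maximization of $\ell$ over one coordinate at a time converges to $\hat\vartheta$ from every starting value in $D$.*

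*Proof.* This is a special case of Theorem 2, whose assumptions are checked for $\ell$ in Section 3. ∎

**Example 1.** Let $\mu$ be Gaussian with mean zero and positive definite covariance matrix $\Sigma=(\sigma_{ij})$. Then $\ell(\vartheta)=\vartheta\cdot x-\tfrac12\vartheta\cdot\Sigma\vartheta$, and the step in coordinate $i$ replaces $\vartheta^i$ by

$$\Big(x^i-\sum_{j\ne i}\sigma_{ij}\vartheta^j\Big)\Big/\sigma_{ii}.$$

Theorem 1 thus gives the classical convergence of the Gauss-Seidel method for $\Sigma\vartheta=x$.

## 3. ITERATIVE PARTIAL MAXIMIZATION

Let $L$ be a continuous real function on a Hausdorff space $\Theta$, and fix $\vartheta_0\in\Theta$. The assumptions are those of the original theorem, with the same labels. The first two are:

**(A1)** The set $D_0=\{\vartheta\in\Theta\mid L(\vartheta)\ge L(\vartheta_0)\}$ is compact.

**(A2)** $L$ has exactly one maximizer $\hat\vartheta$ in $D_0$.

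Arbitrary maps $\psi_i:D_0\to\Theta_i$, $i=1,\dots,k$, divide $D_0$ into sections

$$M_i(\vartheta)=\{\eta\in D_0\mid \psi_i(\eta)=\psi_i(\vartheta)\},$$

about which we require:

**(A3)** For each $i$ and each $\vartheta\in D_0$, $L$ has exactly one maximizer $T_i(\vartheta)$ in $M_i(\vartheta)$, and the map $T_i:D_0\to D_0$ is continuous.

**(A4)** If $T_i(\vartheta)=\vartheta$ for all $i$, then $\vartheta=\hat\vartheta$.

Let us first check these in the situation of Theorem 1, with $\Theta=D$, $L=\ell$, and $\psi_i$ deleting the $i$th coordinate. Conditions (A1) and (A2) follow from the facts quoted in Section 2. Each section is compact and convex, so strict concavity gives a unique maximizer $T_i(\vartheta)$.

Since $\ell$ is smaller outside $D_0$, this point maximizes $\ell$ on the whole open interval in which the $i$th coordinate line through $\vartheta$ meets $D$. It is therefore the only zero of $\partial\ell/\partial\vartheta^i$ on that interval. As $\partial^2\ell/\partial(\vartheta^i)^2<0$, the implicit function theorem shows that $T_i$ is continuous, which is (A3). Finally, a point fixed by every $T_i$ is stationary, which gives (A4).

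We come to the main result.

**THEOREM 2** (Jensen, Johansen & Lauritzen). *Assume* (A1)–(A4), *and let $S=T_1\circ\dots\circ T_k$. Then the sequence defined by*

$$\vartheta_{n+1}=S(\vartheta_n),\qquad n=0,1,\dots \tag{3.1}$$

*converges to $\hat\vartheta$.*

*Proof.* Since $\vartheta\in M_i(\vartheta)$, (A3) shows that each $T_i$ either leaves a point fixed or strictly increases $L$. Hence $L(\vartheta_n)$ is non-decreasing. Moreover $L(\vartheta)<L(S(\vartheta))$ for $\vartheta\ne\hat\vartheta$, since otherwise no step of the cycle would move $\vartheta$, contrary to (A4). The sets

$$V_r=\{\vartheta\in D_0\mid L(\vartheta)<r<L(S(\vartheta))\},\qquad r\in R, \tag{3.2}$$

therefore cover $D_0\setminus\{\hat\vartheta\}$, and by continuity they are open in $D_0$.

Each $V_r$ contains $\vartheta_n$ for at most one $n$, because a non-decreasing sequence satisfies $L(\vartheta_n)<r<L(\vartheta_{n+1})$ at most once. If $U$ is an open neighbourhood of $\hat\vartheta$, finitely many $V_r$ cover the compact set $D_0\setminus U$. So $\vartheta_n\in U$ for all but finitely many $n$. ∎

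The following remarks are not needed for the proof. They show how some familiar variants can be read off from it; compare Polak (1969) and Meyer (1976) for general convergence conditions.

**Remark 1.** The proof uses neither the Hausdorff property nor the fact that $\hat\vartheta$ is a maximizer. Continuity serves only to make the $V_r$ open, and for this it is enough that $L$ be upper and $L\circ S$ lower semicontinuous on $D_0$. Under (A1) and (A3) alone, the same proof shows that the iterates eventually stay in any open set containing all common fixed points of $T_1,\dots,T_k$.

**Remark 2.** Under (A1)–(A4) the convergence is uniform over starting values in $D_0$. Let $U$ be an open neighbourhood of $\hat\vartheta$ not containing $D_0$, and let $c$ be the maximum of $L$ on $D_0\setminus U$. By (A2), the set $W=\{\vartheta\in D_0\mid L(\vartheta)>c\}$ contains $\hat\vartheta$. It is open in $D_0$, lies in $U$, and is mapped into itself by $S$. If $m$ of the sets $V_r$ cover $D_0\setminus W$, any orbit has at most $m$ terms outside $W$. Hence $S^n(D_0)\subset U$ for $n\ge m$.

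**Remark 3.** Under (A1)–(A4) the order of the $k$ steps may change arbitrarily from cycle to cycle. In (3.2), replace $L\circ S$ by the minimum of the $k!$ functions $L\circ T_{\pi(1)}\circ\dots\circ T_{\pi(k)}$, where $\pi$ runs through the permutations. This minimum is continuous and exceeds $L$ away from $\hat\vartheta$. Also, $\vartheta_n\in V_r$ still implies $L(\vartheta_n)<r<L(\vartheta_{n+1})$, so the proof is unchanged.

Our last example shows that the continuity in (A3) cannot simply be omitted.

**Example 2.** Put $a_j=-1/j$, and take

$$\Theta=\{a_1,a_2,\dots\}\cup\{0,1\}\subset R,\qquad L(\vartheta)=\vartheta,\qquad \vartheta_0=a_1,\qquad k=2.$$

Let the sections of $\psi_1$ be $\{0,1\}$ and the pairs $\{a_{2j-1},a_{2j}\}$, $j\ge1$. Let those of $\psi_2$ be $\{a_1\}$, $\{0\}$, $\{1\}$ and the pairs $\{a_{2j},a_{2j+1}\}$, $j\ge1$. All the assumptions hold with $\hat\vartheta=1$, except that $T_1$ is discontinuous at $0$. The iterates are $\vartheta_n=a_{2n}$ for $n\ge1$, and they converge to $0$. The proof breaks down because $V_{1/2}=\{0\}$ is not open.
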